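# How Much Memory Does a Smuggler Need? The Price of Compact Flows in Network Flow Interdiction

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Network Flow Interdiction Game of Guo, An, Zick and Miao, a smuggler's strategy is a flow on exponentially many paths, and the usual description by edge flows is unavailable. We quantify what compact descriptions lose. Suppose that shipments are routed locally with $M$ states of memory, and that all inspection probabilities are at most $\tau<1$. Let $m_M$ be the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $M$, and let $\theta_M=m_M/(m_M-1)$, so that $\theta_1=e/(e-1)$. We prove three results: i) If the equilibrium flow delivers a fraction $\rho$ of the maximum flow, then some $M$-state flow guarantees a fraction $0.3\,\rho^{\gamma\theta_M}$, where $\gamma=\frac1\tau\ln\frac1{1-\tau}$; ii) No exponent below $\theta_M$ is valid, even for identical stations on series-parallel networks, so the exponent is exact for every $M$ as $\tau\to0$; iii) For every fixed $\tau\in(0,1)$, there are networks with $O(n)$ edges and exponentially spread capacities on which every flow with $2^{o(n)}$ states loses a factor $2^{\Omega(n)}$. For $\tau\le0.9$, the best exponent is $1+\Theta(1/M+\tau)$.

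## 1 Introduction

Most network flow problems are tractable because a flow can be written with one number per edge. Checkpoints that intercept only part of the passing traffic remove this convenience. The amount delivered then depends on whether the same shipments or different ones pass two checkpoints, and edge loads do not record this.

Guo *et al.* [2016] introduced the Network Flow Interdiction Game (*NFIG*) to model such checkpoints. They point out that the representation by edge flows fails in their model. They therefore work with path flows, and design a Column and Constraint Generation (*CCG*) algorithm that produces paths one at a time. Their observation leaves open whether an edge flow is always nearly optimal. It also leaves open whether edge flows become optimal once each shipment carries a short label. We study the following question:

> *How much of the equilibrium value can a smuggler secure with an edge flow on $M$ copies of the network?*

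**Our Contributions:** We call such a strategy an *$M$-state flow*. For inspection probabilities at most $\tau<1$, we obtain the following results.

i) On every network, $M$ states secure, up to an absolute constant, the equilibrium fraction of the maximum flow raised to the power $\gamma\theta_M$ (Theorem 3). The guarantee does not depend on the size of the network or the number of resources.

ii) The factor $\theta_M$ cannot be lowered for any $M$, even when shipments may change state along the way (Theorem 5). Its first values are $1.582$, $1.272$ and $1.176$.

iii) In general, no flow with few states is even approximately optimal. On an explicit network with $24n+1$ edges, identical stations and two capacity values, one of them exponentially large, every $M$-state flow loses a factor of at least $e^{c(\tau)n}/(2M+24n)$, where $c(\tau)>0$ (Theorem 6).

iv) The best exponent tends to $\theta_M$ as $\tau\to0$, and it is $1+\Theta(1/M+\tau)$ for $\tau\le0.9$ (Theorem 7). We do not determine it exactly for a fixed $\tau>0$.

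**Related Work:** The closest quantitative result concerns perfect inspection, where the defender deletes $k$ arcs. Bertsimas *et al.* [2016] give an edge flow all of whose path decompositions come within a factor $1+\lfloor k/2\rfloor\lceil k/2\rceil/(k+1)$ of the game value. We show that under imperfect inspection the loss can be exponential in $k$, even with exponentially many states. The perfect-inspection game is hard to solve exactly [Disser and Matuschke, 2020; Matuschke, 2025], and Matuschke asks whether its optimal solutions may need exponential support. Theorem 6 gives such a bound for imperfect inspection, even for approximate solutions, but it does not cover his case.

Memoryless evaders are a standard modeling assumption [Gutfraind *et al.*, 2009]. Černý *et al.* [2024] solve layered security games in polynomial time when utilities are linear, and show that binary utilities are harder. Zhang and Sandholm [2024] prove exponential lower bounds for the double oracle algorithm. Our lower bounds concern the strategies themselves, and they need no complexity assumption.

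We use several known tools. Pipage rounding is due to Ageev and Sviridenko [2004]. The case $M=1$ of our threshold problem is the minimax-regret pricing problem of Bergemann and Schlag [2008], whose answer is $1/e$. The bound on the tail events of a finite Markov chain goes back to Blackwell [1945] and Cohn [1970]. The proof of Theorem 6 uses nonnegative factorizations in the spirit of Yannakakis [1991].

**Motivating Example:** Two units of flow travel along a highway with three checkpoints, any two of which can be manned. A manned checkpoint intercepts half of its traffic, and each checkpoint has a bypass of capacity one. If one unit takes every bypass and the other stays on the highway, the smuggler delivers $1+\frac14=\frac54$. If the flow is split evenly and afresh at each junction, the edge loads are the same, but he delivers only $2(\frac34)^2=\frac98$. He gains by remembering which shipments have already been exposed.

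## 2 Preliminaries

An *NFIG* is played on a capacitated graph, directed or undirected, with source $s$, sink $t$ and maximum flow value $F>0$. There is a set $I$ of stations, located on edges or nodes. Station $i$ has inspection probability $\tau_i\le\tau$, where $0<\tau<1$. We write

$$q=1-\tau,\qquad \ell=-\ln q,\qquad \gamma=\ell/\tau,\qquad \ell_i=-\ln(1-\tau_i).$$

**Strategies:** The defender mans a set $S$ of $k<|I|$ stations, and she may randomize. The attacker chooses a flow $\mathbf f=\langle f_p\rangle$ on the simple $s$-$t$ paths. It is *feasible* if it respects the edge capacities. Its total amount is $|\mathbf f|$.

**Utility:** For $\mathbf y\in[0,1]^I$, let $L_{\mathbf y}(p)=\sum_{i\in I:\,i\in p}\ell_iy_i$. We identify $S$ with its indicator vector. The game is zero-sum, and the attacker receives

$$U(S,\mathbf f)=\sum_pf_p\prod_{i\in S:\,i\in p}(1-\tau_i)=\sum_pf_p\,e^{-L_S(p)}.$$

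**Equilibrium:** By the minimax theorem, the Stackelberg value is $U^*=\max_{\mathbf f}\min_SU(S,\mathbf f)$, where $\mathbf f$ ranges over feasible flows. A maximizer is an *equilibrium flow*.

**Compact Flows:** An *$M$-state router* draws an initial state from $\{1,\dots,M\}$ at $s$. At each node, it draws the next edge and the next state from a distribution that depends only on that node and the current state. It must trace a simple $s$-$t$ path with probability one. An *$M$-state flow* has the form $f_p=w\Pr[p]$ for such a router and some $w\ge0$. Equivalently, it is an edge flow on a network with $M$ copies of each node, split proportionally at each copy.

A one-state flow is thus an ordinary edge flow. A sum of $M$ one-state flows is an $M$-state flow, and so is every flow on at most $M$ paths. We define

$$U_M=\sup\Big\{\min_SU(S,\mathbf f):\ \mathbf f\text{ is a feasible }M\text{-state flow}\Big\}.$$

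This is the amount that a compact flow can guarantee against every allocation. It is therefore the best lower bound on the game value that such a flow can certify.

## 3 Compressing the Equilibrium Flow

In this section, we first solve a rounding problem on the real line. We then use it to turn an equilibrium flow into an $M$-state flow.

### 3.1 Rounding with $M$ Thresholds

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and let $m(u)=\sum_{j\ge0}\Pr[\xi_1+\dots+\xi_j\le u]$. This function vanishes for $u<0$, equals $1$ at $0$, and is continuous and strictly increasing on $[0,\infty)$. Conditioning on $\xi_1$ gives

$$m(u)=1+\int_{u-1}^um(v)\,dv\qquad(u\ge0).\tag{1}$$

Put $m_M=m(M)$ and $\theta_M=m_M/(m_M-1)$. Then $m_1=e$ and $m_2=e^2-e$, and Wald's identity gives $2M\le m_M\le2M+2$.

For a finite set $P$ of positive numbers and $a\ge0$, let $\lfloor a\rfloor_P$ be the largest element of $P\cup\{0\}$ that is at most $a$. Write $x^+=\max(x,0)$. The next proposition shows that $M$ random thresholds lose a $1/m_M$ share of the range, and that this share is optimal. All proofs are in Appendix A.

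**Proposition 1.** *Let $M\ge1$.*

*i) For every $X>0$, there is a random set $P$ of $M$ positive numbers such that $\mathbb E\big[a-\lfloor a\rfloor_P\big]\le X/m_M+(a-X)^+$ for all $a\ge0$.*

*ii) For every integer $n\ge1$, there is a random variable $A$ on $\{0,\dots,n\}$, with rational probabilities, such that $\mathbb E\big[A-\lfloor A\rfloor_P\big]\ge n/m_M-1$ for all $P\subseteq\{1,\dots,n\}$ with $|P|\le M$.*

### 3.2 The Guarantee

A group of paths can be replaced by an edge flow whose payoff is controlled by the group's average exposure to inspection.

**Proposition 2.** *For every nonzero path flow $\mathbf g$, there is a one-state flow $\tilde{\mathbf g}$, with no larger load on any edge, such that for every $S$,*

$$U(S,\tilde{\mathbf g})\ge|\mathbf g|\exp\Big(-\frac1{|\mathbf g|}\sum_pg_pL_S(p)\Big).$$

To form the groups, we measure each equilibrium path by its length $L_{\mathbf y}(p)$ under a fractional best response $\mathbf y$. We divide these lengths at $M$ thresholds and scale down the flow within each group. Proposition 1 bounds the resulting loss.

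**Theorem 3.** *For every NFIG with all $\tau_i\le\tau<1$ and every $M\ge1$,*

$$\frac{U_M}F\ge0.3\Big(\frac{U^*}F\Big)^{\gamma\theta_M}\qquad\text{and}\qquad\frac{U^*}{U_M}\le2.1\exp\Big(\frac{k\ell}{m_M}+k(\ell-\tau)\Big).$$

## 4 A Lower Bound for Few States

This section shows that $\theta_M$ cannot be improved. The network is a long highway whose bypasses have very different capacities. An unrestricted smuggler keeps one class of shipments for each capacity scale. A router with $M$ states can keep at most $M$ classes apart in the long run.

Fix $M$ and $n$ with $\beta:=n/m_M-1>0$. Take $A$ from Proposition 1(ii), and let $D$ be a common denominator of its probabilities. Define the integers

$$d_j=D\Pr[A\ge j],\qquad K=\max_{P\subseteq\{1,\dots,n\},\,|P|\le M}D\,\mathbb E\lfloor A\rfloor_P\ \ge1 .$$

For positive integers $T$ and $N$, the *chain game* is built as follows.

- A *bundle of type $j$* consists of $d_j+1$ parallel edges. Of these, $d_j$ have capacity $q^{-Tn}$ and carry a station with probability $\tau$. The last is a *bypass*, with capacity $q^{-T(j-1)}$ and no station.
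- The network is an entry edge of capacity $q^{-Tn}$, followed in series by $N$ repetitions of the bundles of types $1,\dots,n$.
- The defender has $k=TK$ resources.

**Proposition 4.** *For every $T$ and all sufficiently large $N$, the chain game has*

$$F\le q^{-Tn},\qquad U^*\ge\frac{q^{-T\beta}}{n+1},\qquad U_M\le\frac{3MnT}q .$$

The proof uses compactness and gives no explicit bound on $N$. Letting $T$ grow yields the following theorem.

**Theorem 5.** *Fix $M\ge1$, $\tau\in(0,1)$ and $1\le\theta<\theta_M$. For every $\varepsilon>0$, there is an NFIG on a series-parallel network, with all $\tau_i=\tau$, in which $U_M/F<\varepsilon\,(U^*/F)^\theta$.*

## 5 A Lower Bound for Many States

As $M$ grows, the second bound of Theorem 3 retains the factor $e^{k(\ell-\tau)}$, which is $e^{\Theta(k\tau^2)}$ for $\tau\le0.9$. We now show that a factor of this form is necessary. A small flow forces the defender to choose one of two cuts at most of $n$ places. A large flow crosses every place twice with a choice of route, and it profits from making the same choices both times. To do so, it must remember them.

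The *rail game* is played on an undirected graph in which each node has a *height* in $\{0,\frac12,1,\dots,n\}$. Three *rails* are joined in series:

- Rail 1 climbs from $s$, at height $0$, to a node $z$ at height $n$.
- Rail 2 descends from $z$ to a new node $z'$ at height $0$.
- Rail 3 climbs from $z'$ to $t$, at height $n$.

Each rail has one junction at every integer height, and the rails share no nodes other than $z$ and $z'$. On rail 3, consecutive junctions are joined by one edge. On rails 1 and 2, the junctions at heights $i-1$ and $i$ are joined by two three-edge *branches* with private inner nodes. Their heights are

$$\text{branch }0:\ \ i-1,\ i-\tfrac12,\ i-1,\ i;\qquad\qquad\text{branch }1:\ \ i-1,\ i,\ i-\tfrac12,\ i.$$

These $13n$ edges are *wide*. Each carries a station with probability $\tau$ and has capacity

$$C=\Big(\frac{q+q^3}2\Big)^{-2n}=(q^2\cosh\ell)^{-2n}\ge1 .$$

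For each height, we add a *hub* at that height and join it to all other nodes of that height. These $11n+1$ edges are *narrow*: they have capacity $1$ and no station. The defender has $k=9n$ resources.

**Theorem 6.** *For every $\tau\in(0,1)$, there is $c(\tau)>0$ such that, for all $n$ and $M$, the rail game has*

$$U^*\ge\tfrac12\,q^ne^{c(\tau)n}\qquad\text{and}\qquad U_M\le(M+12n)\,q^n .$$

*Moreover, $c(\tau)\ge c_0\tau^2$ for $\tau\le0.9$, where $c_0>0$ is an absolute constant.*

Thus, for fixed $\tau$, even $e^{c(\tau)n/2}$ states leave an exponential loss. Every equilibrium flow of this game uses at least $\frac12e^{c(\tau)n}-12n$ paths. Exact *CCG* adds one path per iteration and ends with an equilibrium flow. It therefore needs exponentially many iterations on this game from every initial set of polynomially many paths.

## 6 The Resulting Trade-off

Let $\theta(M,\tau)$ be the infimum of the exponents $\theta\ge1$ with the following property: for some $\varepsilon>0$, every *NFIG* with all $\tau_i\le\tau$ satisfies $U_M/F\ge\varepsilon(U^*/F)^\theta$.

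**Theorem 7.** *For all $M\ge1$ and $\tau\in(0,1)$,*

$$\max\Big\{\theta_M,\ 1+\frac{c(\tau)}{5\ell}\Big\}\ \le\ \theta(M,\tau)\ \le\ \gamma\,\theta_M .$$

*Hence $\lim_{\tau\to0}\theta(M,\tau)=\theta_M$. For $\tau\le0.9$, we have $\theta(M,\tau)=1+\Theta(1/M+\tau)$, with absolute constants.*

The experiments of Guo *et al.* draw inspection probabilities of at most $0.6$. For that bound, the worst-case exponent of ordinary edge flows lies between $1.58$ and $2.42$.

## 7 Conclusion

Compact flows lose value in *NFIG* for two reasons. The first is that shipments at different capacity scales must be kept apart. This loss shrinks like $1/M$ in the exponent, and we determined that exponent exactly in the limit of weak stations. The second is that choices far apart on a path must be correlated. For fixed $\tau$, this loss can persist with exponentially many states. The exact value of $\theta(M,\tau)$ for fixed $\tau$ remains open, as does an analogue of Theorem 6 for acyclic networks.

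## A Proofs of Propositions and Theorems

### A.1 Proof of Proposition 1

i) By scaling, assume $X=m_M$. Let $\xi$ be uniform on $[0,1]$, and take $P=\{m(\xi+j):0\le j<M\}$. If $a<1$, the loss is less than $1$.

If $1\le a\le X$, write $a=m(u)$ with $0\le u\le M$. Let $\omega$ be the point of $\xi+\mathbb Z$ in $(u-1,u]$. It is uniform on that interval. Almost surely $\lfloor a\rfloor_P=m(\omega)$, where both sides are zero if $\omega<0$. By (1), $\mathbb E\lfloor a\rfloor_P=a-1$.

If $a>X$, use $\lfloor a\rfloor_P\ge\lfloor X\rfloor_P$ and the previous case.

ii) Consider the finite zero-sum game in which the maximizer picks $a\in\{0,\dots,n\}$, the minimizer picks an admissible $P$, and the payoff is $a-\lfloor a\rfloor_P$. The payoffs are integers, so the maximizer has a rational optimal strategy. It suffices to show that the value $\lambda$ satisfies $n+1\le(\lambda+1)m_M$.

Draw $P$ from an optimal strategy of the minimizer, and let $\kappa(a)=\mathbb E|P\cap[1,a]|$. This function is nondecreasing, with $\kappa(0)=0$ and $\kappa(n)\le M$. The number $a-\lfloor a\rfloor_P+1$ counts the integers $x\in[0,a]$ with $P\cap(x,a]=\emptyset$. By the union bound,

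$$\lambda+1\ge\sum_{x=0}^a\big(1-\kappa(a)+\kappa(x)\big)^+ .$$

Let $h(u)$ be the number of $x\in\{0,\dots,n\}$ with $\kappa(x)\le u$. It is zero for $u<0$. For $u\ge0$, put $a=h(u)-1$, so that $\kappa(a)\le u$. Then

$$h(u)-\int_{u-1}^uh(v)\,dv=\sum_{x=0}^a\big(1-u+\kappa(x)\big)^+\le\lambda+1 .$$

Hence $h(u)\le(\lambda+1)\mathbf 1[u\ge0]+\mathbb E\,h(u-\xi_1)$ for all real $u$. We iterate this inequality. The remainder tends to zero, because $h$ is bounded and vanishes on the negative axis. This gives $h(u)\le(\lambda+1)m(u)$. Finally, $h(M)=n+1$. ∎

### A.2 Proof of Proposition 2

Orient each path of $\mathbf g$ from $s$ to $t$, and add the paths to obtain an arc flow. Cancel directed cycles, including opposite traversals of an undirected edge. The result is acyclic, has value $|\mathbf g|$, and has no larger load on any edge or node.

Let $\tilde{\mathbf g}$ split this flow proportionally at each node. Its paths are simple. By induction along a topological order, it has the same loads as the acyclic flow. Hence $\sum_p\tilde g_pL_S(p)\le\sum_pg_pL_S(p)$, and Jensen's inequality gives the claim. ∎

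### A.3 Proof of Theorem 3

Proposition 2, applied to a maximum flow, gives $U_M\ge Fe^{-k\ell}$. Thus $X:=\ln(F/U_M)$ lies in $[0,k\ell]$.

Fix an equilibrium flow $\mathbf f$. Let $\mathbf y$ minimize $\sum_pf_pe^{-L_{\mathbf y}(p)}$ over $\{\mathbf y\in[0,1]^I:\sum_iy_i=k\}$, and let $R\in(0,F]$ be the minimum.

*Step 1: comparing $U^*$ with $R$.* Let $\Psi(\mathbf y)=\sum_pf_p\prod_{i\in p}(1-\tau_iy_i)$. Suppose one coordinate is raised and another is lowered at the same rate. Along this line, each product is linear, or quadratic with a nonpositive leading coefficient, so $\Psi$ is concave. Whenever two coordinates are fractional, we can therefore make one of them integral without increasing $\Psi$. Since $k$ is an integer, this process ends at a pure strategy. Hence

$$U^*\le\Psi(\mathbf y)\le\sum_pf_p\exp\Big(-\sum_{i\in p}\tau_iy_i\Big).$$

The functions $-\ln(1-x)/x$ and $-\ln(1-x)-x$ are increasing. So $\tau_i\ge\ell_i/\gamma$ and $\tau_i\ge\ell_i-(\ell-\tau)$. Using Hölder's inequality and $|\mathbf f|\le F$ in the first case, we obtain

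$$U^*/F\le(R/F)^{1/\gamma},\qquad U^*\le e^{k(\ell-\tau)}R.\tag{2}$$

*Step 2: comparing $R$ with $U_M$.* Let $b=\ln(R/U_M)$. We claim that

$$b\le X/m_M+2/e.\tag{3}$$

We may assume $b>0$, and then $X\ge b>0$. Draw a path $p$ with probability $\nu_p=f_pe^{-L_{\mathbf y}(p)}/R$, and put $A=A_p=L_{\mathbf y}(p)+b$. Then

$$f_p=U_M\,\nu_p\,e^{A_p},\qquad \mathbb E\,e^A=|\mathbf f|/U_M\le e^X.\tag{4}$$

By the optimality of $\mathbf y$, the derivative of the minimized function in the direction $S-\mathbf y$ is nonnegative. This says that, for every $S$,

$$\mathbb E\,L_S\le\mathbb E\,L_{\mathbf y}=\mathbb E A-b.\tag{5}$$

Fix a set $P$ of $M$ positive numbers, and let $\Delta=\mathbb E[A-\lfloor A\rfloor_P]$. For $x\in P$, let $\pi_x=\Pr[\lfloor A\rfloor_P=x]$, and let $\pi=\sum_{x\in P}\pi_x$. We show that $b\le\Delta+1/e$. If $\pi=0$, this holds because $\Delta=\mathbb EA\ge b$.

Suppose $\pi>0$. For each $x\in P$ with $\pi_x>0$, let $\mathbf g^x$ send $U_M\nu_pe^x$ on each path with $\lfloor A_p\rfloor_P=x$. By (4), $\sum_x\mathbf g^x\le\mathbf f$. Replace each $\mathbf g^x$ as in Proposition 2. The sum of the replacements is a feasible $M$-state flow. Against any $S$, it delivers at least

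$$U_M\sum_x\pi_x\exp\big(x-\mathbb E[L_S\mid\lfloor A\rfloor_P=x]\big)\ \ge\ U_M\,\pi\exp\frac{\mathbb E\lfloor A\rfloor_P-\mathbb EL_S}\pi\ \ge\ U_M\,\pi\exp\frac{b-\Delta}\pi .$$

The first inequality uses Jensen's inequality and $L_S\ge0$. The second uses (5). The last expression does not depend on $S$, so it is at most $U_M$ by definition. Therefore $b-\Delta\le\pi\ln(1/\pi)\le1/e$.

Averaging over the random set of Proposition 1(i) gives

$$b\le X/m_M+\mathbb E(A-X)^++1/e.$$

Since $x^+\le e^{x-1}$ for all real $x$, (4) gives $\mathbb E(A-X)^+\le1/e$. This proves (3).

*Step 3: combining the bounds.* Inequality (3) is equivalent to $U_M/F\ge(e^{-2/e}R/F)^{\theta_M}$. Since $\theta_M\le e/(e-1)$, we have $e^{-2\theta_M/e}\ge e^{-2/(e-1)}>0.3$. The first bound now follows from (2). The second follows from (2), (3), $X\le k\ell$ and $e^{2/e}<2.1$. ∎

### A.4 Proof of Proposition 4

The entry edge gives the bound on $F$. Since $d_1>0$, we have $k<|I|$ for large $N$.

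*The unrestricted attacker.* For each $a$ in the support of $A$, send a class of $q^{-Ta}/(n+1)$ units. In a bundle of type $j\le a$, where $d_j>0$, this class takes a uniformly random station edge. In all other bundles it takes the bypass. A bypass of type $j$ carries only classes $a\le j-1$, so the flow is feasible.

Suppose $S$ contains $k_j$ stations in bundles of type $j$. On average, class $a$ meets $H_a=\sum_{j\le a}k_j/d_j$ manned stations. By Jensen's inequality, it delivers at least $q^{-(Ta-H_a)}/(n+1)$. Since $\Pr[A\ge j]=d_j/D$, we have $\mathbb EH_A=k/D$. Therefore

$$\mathbb E[TA-H_A]=T(\mathbb EA-K/D)\ge T\beta .$$

Some class thus delivers at least $q^{-T\beta}/(n+1)$.

*Passing to an infinite chain.* Put $B=nT/q$. Suppose that, for infinitely many $N$, some feasible $M$-state flow guarantees more than $3MB$. Simple paths only move forward along the chain. Each such flow is therefore described by an amount $w\le q^{-Tn}$, an initial distribution, and a transition table at each node. Each of these lies in a compact set.

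By a diagonal argument, they converge along a subsequence to an amount $w$ and a router on the infinite chain. Each edge load, and each payoff against a finite set of stations, is a continuous function of finitely many of these parameters. The limit therefore respects all capacities. It also delivers at least $3MB$ against every set of at most $k$ stations. We derive a contradiction.

*There are at most $M$ lasting classes.* Let $\mathcal G_u$ be the $\sigma$-field generated by the states and edges from the $u$-th node onward, and let $\mathcal T=\bigcap_u\mathcal G_u$. For $Q\in\mathcal T$, the Markov property and Lévy's zero-one law give

$$\Pr[Q\mid\text{state at node }u]\to\mathbf 1_Q\quad\text{almost surely.}$$

If $\Pr[Q]>0$, then for all large $u$ some state at node $u$ gives $Q$ conditional probability above $\frac12$. Disjoint events need different states. Hence, up to null sets, $\mathcal T$ is generated by at most $M$ atoms.

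For an atom $Q$, let $w_Q=w\Pr[Q]$. Its *level* $j(Q)$ is the least $j\in\{0,\dots,n\}$ with $w_Q\le Bq^{-Tj}$. Such a $j$ exists because $B\ge1$. If $1\le j\le j(Q)$, then $w_Q>Bq^{-T(j-1)}$. In every bundle of such a type $j$, the bypass capacity therefore forces

$$\Pr[\text{bypass}\mid Q]\le1/B.\tag{6}$$

*The defender's response.* Let $j_1<\dots<j_r$ be the distinct nonzero levels, let $P$ be their set, and put $j_0=0$. For each $h\le r$, the defender mans all stations of $T(j_h-j_{h-1})$ bundles of type $j_h$. Since $r\le M$, the number of resources she uses is

$$T\sum_h(j_h-j_{h-1})d_{j_h}=TD\,\mathbb E\lfloor A\rfloor_P\le k .$$

She chooses the bundles one at a time, each far beyond the previous ones. Let $Z$ be a shipment's survival factor in the bundles already chosen. Let $Y_u\in\{q,1\}$ be its factor in a candidate bundle that starts at node $u$.

By reverse martingale convergence, $\mathbb E[Z\mid\mathcal G_u]\to\mathbb E[Z\mid\mathcal T]$ in $L^1$. The variable $Y_u\mathbf 1_Q$ is $\mathcal G_u$-measurable and bounded by $1$. So, for each atom $Q$,

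$$\mathbb E[ZY_u\mid Q]-\mathbb E[Z\mid Q]\,\mathbb E[Y_u\mid Q]\to0\qquad(u\to\infty).$$

Given $\eta>0$, she can thus choose the bundles so that, conditional on each atom, the expected survival factor is within $\eta$ of the product of the individual conditional expectations.

Exactly $Tj(Q)$ chosen bundles have type at most $j(Q)$. By (6), each contributes at most $q+1/B=q\big(1+\frac1{nT}\big)$ to this product. The other bundles contribute at most $1$. The product is therefore at most $e\,q^{Tj(Q)}$, and the payoff is at most

$$\sum_Qw_Q\,e\,q^{Tj(Q)}+w\eta\le eMB+w\eta .$$

For small $\eta$, this is less than $3MB$, a contradiction. ∎

### A.5 Proof of Theorem 5

The condition $\theta<\theta_M$ is equivalent to $\theta/m_M>\theta-1$. So we can fix $n$ with $\theta\beta>(\theta-1)n$, which also gives $\beta>0$. By Proposition 4,

$$\frac{U_M/F}{(U^*/F)^\theta}=\frac{U_MF^{\theta-1}}{(U^*)^\theta}\le\frac{3MnT}q\,(n+1)^\theta\,q^{T(\theta\beta-(\theta-1)n)} .$$

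The right side tends to zero as $T\to\infty$. ∎

### A.6 Proof of Theorem 6

*Floor $i$* consists of the 13 wide edges whose ends have heights in $[i-1,i]$. They are of three kinds:

- four *lower* edges join heights $i-1$ and $i-\frac12$;
- four *upper* edges join heights $i-\frac12$ and $i$;
- five *crossing* edges join heights $i-1$ and $i$.

The crossing and lower edges form *cut 0* of the floor. The crossing and upper edges form *cut 1*. Narrow edges preserve height, so both are $s$-$t$ cuts with nine edges.

*The bound on $U_M$.* For $\sigma\in\{0,1\}^n$, let $S_\sigma$ man cut $\sigma_i$ on each floor $i$. Every path meets at least $n$ stations of $S_\sigma$. Paths that use a narrow edge carry at most $11n+1\le12n$ units in total. They therefore deliver at most $12n\,q^n$, whatever $\sigma$ is.

Every other path is determined by its branch choices $x,x'\in\{0,1\}^n$ on rails 1 and 2. Its survival factor is $q^n\varphi_\sigma(x)\varphi_\sigma(x')$, where $\varphi_\sigma(x)$ has a factor $q^3$ for each $i$ with $x_i=\sigma_i$, and a factor $q$ for each other $i$. For uniformly random $\sigma$, we have $\mathbb E\varphi_\sigma(x)=C^{-1/2}$ for every $x$.

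Take a feasible $M$-state flow. Let $\alpha_r(x)$ be the amount that follows $x$ along rail 1 and reaches $z$ in state $r$. Let $\alpha'_r(x')$ be the probability of continuing from there along $x'$ and then rail 3. The flow on the path $(x,x')$ is $\sum_r\alpha_r(x)\alpha'_r(x')$. Define

$$w_r=\Big(\sum_x\alpha_r(x)\Big)\Big(\sum_{x'}\alpha'_r(x')\Big),\qquad a_r=\sum_x\alpha_r(x)\varphi_\sigma(x),\qquad a'_r=\sum_{x'}\alpha'_r(x')\varphi_\sigma(x').$$

These paths deliver $q^n\sum_ra_ra'_r$. The capacity of rail 3 gives $\sum_rw_r\le C$. By the subadditivity of the square root and two applications of the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{\sum_ra_ra'_r}\ \le\ \sum_r\sqrt{\mathbb Ea_r\;\mathbb Ea'_r}\ =\ \sum_r\sqrt{w_r/C}\ \le\ \sqrt M .$$

So some $\sigma$ has $\sum_ra_ra'_r\le M$. This proves $U_M\le(M+12n)q^n$.

*The bound on $U^*$.* The attacker sends two flows.

The *small flow* has amount $\frac12$. On each floor, independently, it does one of two things. With probability $\frac59$, it takes a uniform crossing edge. With probability $\frac49$, it takes a uniform lower edge and then an independent uniform upper edge. It moves through the hubs to connect these edges to one another and to $s$ and $t$. Each station is thus selected with probability $\frac19$. We erase any loops, which can only remove stations from a path.

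The *large flow* has amount $C/2$. It uses only wide edges, with $x=x'$ uniformly random. Since $C\ge1$, the sum of the two flows is feasible.

Fix any $S$ with $|S|=9n$. Call a floor *clean* if its manned stations are exactly cut 0 or exactly cut 1. Call it *mixed* if it is not clean and has at least one manned station. Let $\mu$ be the number of mixed floors. Each holds at most 13 resources, so at least $n-13\mu/9$ floors are clean.

Let $H$ be the number of manned stations that the small flow selects on a given floor. We claim that $H$ is not constant on a mixed floor. Because of the crossing edges, a constant value must be $0$ or $1$. The value $0$ means that no station of the floor is manned. The value $1$ means that every crossing edge is manned, together with exactly one edge of each lower–upper pair. In that case the floor is clean. This proves the claim.

By strict convexity, the number

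$$\delta=\min_{\text{mixed patterns}}\ \ln\frac{\mathbb E\,q^H}{q^{\mathbb EH}}$$

is therefore positive. The minimum is over a finite set that does not depend on $n$ or $\tau$. The values $\mathbb EH$ sum to $|S|/9=n$ over the floors. By independence, and by Jensen's inequality on the floors that are not mixed, the small flow delivers at least $\frac12q^ne^{\delta\mu}$.

The large flow meets each of the $n$ stations on rail 3 surely, and every other station with probability $\frac12$. It thus meets at most $5n$ manned stations on average. Its choices on different floors are independent. On a clean floor, it meets $3$ or $7$ manned stations with equal probability, so its expected survival factor there is $q^5\cosh2\ell$. Applying Jensen's inequality on the other floors, we find that it delivers at least

$$\tfrac12\,C\,q^{5n}(\cosh2\ell)^{\,n-13\mu/9}=\tfrac12\,q^ne^{gn-h\mu},$$

where

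$$g=\ln\frac{\cosh2\ell}{\cosh^2\ell}=\ln(1+\tanh^2\ell)>0,\qquad h=\tfrac{13}9\ln\cosh2\ell .$$

Averaging with weights proportional to $h$ and $\delta$ shows that

$$\max\{\delta\mu,\ gn-h\mu\}\ge\frac{\delta g}{\delta+h}\,n .$$

This proves the bound on $U^*$, with $c(\tau)=\delta g/(\delta+h)$.

Finally, $\delta/\tau^2$, $g/\tau^2$ and $h/\tau^2$ are continuous and positive on $(0,0.9]$. As $\tau\to0$, they tend to $\frac12\min\operatorname{Var}H>0$, to $1$ and to $\frac{26}9$, respectively. Hence $c(\tau)/\tau^2$ is bounded away from zero on this interval. ∎

### A.7 Proof of Theorem 7

Theorem 3 gives the upper bound, and Theorem 5 gives $\theta(M,\tau)\ge\theta_M$.

In the rail game, $t$ has one wide edge and one narrow edge, so $F\le C+1\le2q^{-4n}$. If $\theta\ge1$ is a valid exponent with constant $\varepsilon$, then $U_MF^{\theta-1}\ge\varepsilon(U^*)^\theta$. By Theorem 6,

$$(M+12n)\,q^n\,(2q^{-4n})^{\theta-1}\ge\varepsilon\big(\tfrac12q^ne^{c(\tau)n}\big)^\theta .$$

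Take logarithms, divide by $n$, and let $n\to\infty$. This gives $5\ell(\theta-1)\ge c(\tau)\theta\ge c(\tau)$.

For $\tau\le0.9$, we have $\gamma=1+O(\tau)$ and $c(\tau)/\ell=\Omega(\tau)$. Also $\theta_M-1=1/(m_M-1)=\Theta(1/M)$. The remaining claims follow. ∎
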